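# THE CRITICAL DEGREE FOR KARUSH-KUHN-TUCKER CONDITIONS IN CONVEXLIKE SET OPTIMIZATION WITH POLYNOMIAL EQUALITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multiplier rule for set optimization problems with mixed constraints requires a convex extended image and an equality map whose range has an interior point. We show that this rule fails for a continuous linear objective and a continuous quadratic equality constraint from a nonseparable Hilbert space onto $\ell_2$. The main step is the construction of a homogeneous quadratic map whose range is a dense hyperplane of $\ell_2$. We then find the degree at which the failure begins on $\ell_p(\Gamma)$, where $1\le p<\infty$ and $\Gamma$ has at least the cardinality of the continuum. For lower semicontinuous objective and inequality maps, the rule holds for all continuous polynomial equality constraints of degree at most $m$ with values in separable Banach spaces if and only if $m<\max\{2,p\}$. In the counterexamples, the Mond-Weir and Wolfe dual problems are infeasible.

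**Keywords.** Set optimization; Convexlike maps; Polynomial constraints; Karush-Kuhn-Tucker conditions; Duality.

**2020 Mathematics Subject Classification.** 90C46, 90C48, 46G25.

## 1. INTRODUCTION

Multiplier rules for infinitely many equality constraints need a regularity assumption; see [1, 11] and the references therein. The familiar problems without multipliers involve a linear operator with a nonclosed range. They are excluded if the equality map $H:X\to W$ satisfies $\operatorname{int}H(X)\ne\emptyset$. For nonlinear maps, theorems of the alternative such as those in [6, 13] replace convexity of the data by convexity of an extended image. Quadratic maps are a classical source of such convex images [3].

Tung, Khai, Hung and Ngoc [12, Proposition 3.1] combined these two assumptions to state Karush-Kuhn-Tucker conditions for strict minimal solutions of set optimization problems in arbitrary Banach spaces. Their proof uses an alternative theorem [12, Lemma 3.1], quoted from [6]. Some continuity is plainly needed, as one sees by minimizing a discontinuous linear functional subject to $x=0$. This leaves the question of how regular the data must be.

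The closest earlier results known to us come from automatic continuity. Christensen [2] and Loy [7] used analytic sets to prove closedness and open mapping theorems for spans of products in separable spaces. Dixon [4] showed that such conclusions can fail in nonseparable Banach algebras. In his examples the target space is itself nonseparable. We know of no earlier continuous polynomial whose range is a dense hyperplane of a separable Banach space.

In this paper we construct such polynomials, including a quadratic one between Hilbert spaces. It follows that Lemma 3.1 and Proposition 3.1, as stated in [12], fail even for a continuous linear objective and a continuous quadratic constraint with values in $\ell_2$. The construction uses the axiom of choice but no further set-theoretic assumption. Its degree is optimal on every $\ell_p(\Gamma)$ with $1\le p<\infty$ and $\Gamma$ of at least continuum cardinality. The matching positive result combines classical arguments of Pettis [9] and Pełczyński [8], so the main contribution is the construction.

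Section 2 fixes the setting. Section 3 contains the positive result, the construction and the exact threshold. Section 4 gives the consequences for duality.

## 2. PRELIMINARIES

Let $X,Y,Z,W$ be real Banach spaces. Let $C\subset Y$ and $D\subset Z$ be pointed closed convex cones with nonempty interiors, and let $C^+,D^+$ be their positive polar cones. We write $\mathbb N=\{1,2,\dots\}$, $\mathbb N_0=\mathbb N\cup\{0\}$, and $\mathfrak c$ for the cardinality of the continuum. A *continuous polynomial of degree at most $m$* is a sum of maps $x\mapsto A_k(x,\dots,x)$, $0\le k\le m$, where $A_k$ is bounded and $k$-linear.

For $F:X\rightrightarrows Y$, $G:X\rightrightarrows Z$ and $H:X\to W$, consider
$$(P):\quad \preceq^l_C\text{-}\min\{F(x)\mid G(x)\cap(-D)\neq\emptyset,\ H(x)=0\}.$$
A feasible point $\bar x$ is a *strict minimal solution* if no feasible $x$ satisfies $F(\bar x)\subset F(x)+\operatorname{int}C$. Put $F_+=F+C$ and $G_+=G+D$. The contingent derivative $DM(\bar x,\bar a)(u)$ of a set-valued map $M$ consists of those $a$ for which there are $t_n\downarrow0$ and $(u_n,a_n)\to(u,a)$ with $\bar a+t_na_n\in M(\bar x+t_nu_n)$.

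**Definition 2.1.** Problem (P) is *admissible* at $(\bar x,\bar y,\bar z)$ if:

(i) $F$ and $G$ are lower semicontinuous with nonempty values, and $H$ is continuous;

(ii) $\bar x$ is a strict minimal solution, $\bar y\in F(\bar x)\subset\bar y+C$ and $\bar z\in G(\bar x)\cap(-D)$;

(iii) $S:=(F-\bar y,G,H)(X)+(\operatorname{int}C\times D\times\{0\})$ is convex and $\operatorname{int}H(X)\ne\emptyset$.

The hypotheses of [12, Proposition 3.1] imply (ii) and (iii), and they are equivalent to them when $F$ is single-valued.

**Definition 2.2.** A *multiplier* at $(\bar x,\bar y,\bar z)$ is a nonzero $(c^*,d^*,w^*)\in C^+\times D^+\times W^*$ such that $\langle d^*,\bar z\rangle=0$ and
$$\langle c^*,y\rangle+\langle d^*,z\rangle+\langle w^*,w\rangle\ge0\tag{2.1}$$
for all $u\in X$ and $(y,z,w)\in D(F_+,G_+,H)(\bar x,\bar y,\bar z,0)(u)$.

The rule in [12] asserts that a multiplier exists, and that $c^*\ne0$ under the condition

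(SCQ): $0\in\operatorname{int}H(X)$, and some $\hat x$ satisfies $H(\hat x)=0$ and $G(\hat x)\cap(-\operatorname{int}D)\neq\emptyset$.

**Lemma 2.1.** [5, 9] *In a separable Banach space, every continuous image of a Polish space has the Baire property. If a subset $B$ of a Banach space is nonmeager and has the Baire property, then $\operatorname{int}(B+B)\neq\emptyset$.*

The next lemma is a standard variant of the results of [8].

**Lemma 2.2.** *Let $X=c_0(\Gamma)$, or let $X=\ell_p(\Gamma)$ with $m<p<\infty$. Every continuous polynomial of degree at most $m$ from $X$ into a separable Banach space depends on only countably many coordinates.*

*Proof.* Countably many functionals separate the points of the target, and finitely supported vectors are dense in $X$. So it suffices to show that a bounded $k$-linear form $A$, $k\le m$, has only countably many nonzero coefficients $A(e_{\gamma_1},\dots,e_{\gamma_k})$.

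We use induction on $k$, the case $k=0$ being trivial. By the induction hypothesis, each index occurs in only countably many tuples with a nonzero coefficient. Suppose there are uncountably many such tuples. Then there are $\delta>0$ and tuples $(\gamma_1^l,\dots,\gamma_k^l)$, $l\in\mathbb N$, no two of which share an index, with coefficients $a_l$ satisfying $|a_l|\ge\delta$.

Take independent random signs $\sigma_{il}$ for $i<k$. Put $\sigma_{kl}=\operatorname{sign}(a_l)\prod_{i<k}\sigma_{il}$ and $x_i=\sum_{l\le r}\sigma_{il}e_{\gamma_i^l}$. Then
$$r\delta\le\mathbb E\,A(x_1,\dots,x_k)\le\|A\|\,r^{k/p},$$
where $k/p$ is read as $0$ for $c_0(\Gamma)$. This is impossible for large $r$. $\square$

## 3. KARUSH-KUHN-TUCKER OPTIMALITY CONDITIONS

### 3.1. Existence of multipliers

**Proposition 3.1.** *Let (P) be admissible at $(\bar x,\bar y,\bar z)$, and suppose that one of the following holds:*

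(a) *$\dim W<\infty$;*

(b) *$H$ is affine;*

(c) *$H=H_0\circ\pi$, where $\pi$ is a bounded linear map onto a separable Banach space and $H_0$ is continuous.*

*Then there is a multiplier such that*
$$\langle c^*,y-\bar y\rangle+\langle d^*,z\rangle+\langle w^*,H(x)\rangle\ge0\tag{3.1}$$
*for all $x\in X$, $y\in F_+(x)$ and $z\in G_+(x)$. Under (SCQ), $c^*\ne0$.*

*Proof.* Fix $\tilde c\in\operatorname{int}C$ and $\tilde d\in\operatorname{int}D$. The open sets
$$O_k=\{x\mid (F(x)-\bar y)\cap(k\tilde c-\operatorname{int}C)\ne\emptyset,\ G(x)\cap(k\tilde d-\operatorname{int}D)\neq\emptyset\},\quad k\in\mathbb N,$$
cover $X$. Hence some $B=H(O_k)$ is nonmeager.

In each case $\operatorname{conv}B$ has an interior point. In case (a), $B$ lies in no affine hyperplane. In case (b), $H$ is onto and therefore open. In case (c), $W$ is separable because $H(X)$ is separable and has an interior point, and Lemma 2.1 applies because $\pi(O_k)$ is open.

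Since $S$ is convex, it contains $(k\tilde c+C)\times(k\tilde d+D)\times\operatorname{conv}B$. Thus $\operatorname{int}S\ne\emptyset$. Moreover $0\notin S$, since otherwise some feasible $x$ would satisfy $F(\bar x)\subset\bar y+C\subset F(x)+\operatorname{int}C$.

By separation, some nonzero $(c^*,d^*,w^*)$ is nonnegative on $S$. This gives $c^*\in C^+$, $d^*\in D^+$ and (3.1). Substituting $(\bar x,\bar y,\bar z)$ yields $\langle d^*,\bar z\rangle=0$, and (2.1) follows by taking difference quotients in (3.1).

Finally, let (SCQ) hold and suppose $c^*=0$. Then (3.1) at $\hat x$ forces $d^*=0$. Hence $w^*$ is nonnegative on a neighborhood of $0$, so $w^*=0$, a contradiction. $\square$

### 3.2. A polynomial onto a dense hyperplane

**Proposition 3.2.** *For every integer $m\ge2$ there are a dense linear subspace $V\subset\ell_m$ of codimension one and a continuous $m$-homogeneous polynomial $Q:\ell_m(\mathfrak c)\to\ell_m$ such that*
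$$Q(\ell_m(\mathfrak c))=Q(\ell_1(\mathfrak c))=V.$$

We first build a polynomial $Q_0$ on a separable space. It reproduces any small vector, up to a negligible error and one marked coordinate in each of countably many blocks. Finite linear combinations of its values cannot cancel the highest marks. The remaining variables of $Q$ remove the marks for a family of vectors chosen by transfinite recursion.

**Coordinates.** Realize $\ell_m$ as $W=\ell_m(\Sigma)$, where
$$\Sigma=\mathbb N\times\mathbb N_0\times\mathbb N_0\times(\{0\}\cup\mathbb N^{m-1}),$$
with unit vectors $e(j,h,n,I)$. We call $j$ the *block* and $h$ the *height* of a coordinate. Coordinates with $I\ne0$ are *test coordinates*.

Let $\Pi_j$ be the projection onto block $j$. Let $\Pi_j^{>k}$, $\Pi_j^{\ge k}$ and $\Pi_j^{\rm test}$ be the projections onto the coordinates of block $j$ that have height $>k$, have height $\ge k$, and are test coordinates, respectively. Put
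$$\varepsilon_j=2^{-2m-j},\qquad v=\sum_j\varepsilon_je(j,0,0,0),\qquad W_0=\{w\in W\mid\|\Pi_jw\|=o(\varepsilon_j)\}.$$
All $o$-terms refer to $j\to\infty$. The subspace $W_0$ is dense in $W$.

**Nodes.** A *node* is a tuple $(\lambda,y,J,h,b)$ in which:

- $\lambda\in(0,1]$ is rational;
- $y$ is a finitely supported rational vector in the closed unit ball of $\ell_m(\mathbb N)$;
- $J\subset\mathbb N$ is finite and nonempty, and $h:J\to\mathbb N$;
- $b\in W$ is finitely supported and rational, and each of its nonzero coordinates lies in some block $j\in J$ at a height less than $h(j)$;
- $\big(\|b\|^m+\sum_{j\in J}\varepsilon_j^m\big)^{1/m}\le\lambda^m$.

There are countably many nodes. Give them distinct labels $n\in\mathbb N$ so that the node $(\lambda_n,y_n,J_n,h_n,b_n)$ satisfies $n>\max J_n$. Sums over $n$ below run over the labels. Set
$$u_n=b_n-\sum_{j\in J_n}\varepsilon_je(j,h_n(j),n,0),\qquad\rho_{jn}=\|\Pi_ju_n\|.$$
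Then
$$\varepsilon_j\le\rho_{jn}\quad(j\in J_n),\qquad\Big(\sum_{j\in J_n}\rho_{jn}^m\Big)^{1/m}=\|u_n\|\le\lambda_n^m.\tag{3.2}$$

**The polynomial $Q_0$.** For $x\in\ell_m(\mathbb N)$ and $I=(i_1,\dots,i_{m-1})$, write $x[I]=x(i_1)\cdots x(i_{m-1})$. Let $\mathcal I_j=\{1,\dots,j\}^{m-1}$, and define
$$Q_0(x)=\sum_n\frac{x(n)^m}{\lambda_n^m}u_n+\sum_n\sum_{j\in J_n}\sum_{I\in\mathcal I_j}\rho_{jn}\Big(\frac{x(n)}{\lambda_n}x[I]-\frac{x(n)^m}{\lambda_n^m}y_n[I]\Big)e(j,h_n(j),n,I).\tag{3.3}$$

Let $\|x\|\le1$. By (3.2), the first series converges absolutely and its sum has norm at most $1$. For fixed $n$ and $j$, the brackets in (3.3) form a vector of $\ell_m(\mathcal I_j)$ with norm at most $2|x(n)|\lambda_n^{-m}$. The terms of the second series have disjoint supports, so by (3.2) its sum has norm at most $2$. Thus $Q_0$ is a continuous $m$-homogeneous polynomial.

**Lemma 3.1.** *Let $w\in W$ and $g:\mathbb N\to\mathbb N$ satisfy $\|w\|\le4^{-m}$ and $\|\Pi_j^{\ge g(j)}w\|\le\varepsilon_j^2$ for all $j$. Then there are $x\in\ell_1(\mathbb N)$ and labels $n(j)$ such that*
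$$\big\|\Pi_j(w-Q_0(x))-\varepsilon_je(j,g(j),n(j),0)\big\|\le2\varepsilon_j^2\quad\text{for all }j.$$

*Proof.* Choose a finitely supported rational vector $b^j$ in block $j$, supported at heights less than $g(j)$, with $\|\Pi_jw-b^j\|\le2\varepsilon_j^2$. The numbers $s_j=\|b^j\|+\varepsilon_j$ satisfy $s_j\le\|\Pi_jw\|+2\varepsilon_j$, so
$$\|(s_j)\|_m\le3\cdot4^{-m}\le2^{-m}.$$
We can therefore split $\mathbb N$ into consecutive finite nonempty intervals $J^1,J^2,\dots$ with $(\sum_{j\in J^i}s_j^m)^{1/m}\le2^{-im}$.

Define $n_i$ recursively as the label of the node
$$\Big(2^{-i},\ \sum_{l<i}2^{-l}e_{n_l},\ J^i,\ g|_{J^i},\ \sum_{j\in J^i}b^j\Big).$$
These labels are distinct. Put $x=\sum_i2^{-i}e_{n_i}$.

If $j\in J^i$ and $l\ge i$, then $n_l>j$. Hence $x$ and $y_{n_i}$ agree on $\{1,\dots,j\}$. Also $x(n_i)=\lambda_{n_i}$, and $x$ vanishes at all other labels. So every bracket in (3.3) is zero, and $Q_0(x)=\sum_iu_{n_i}$. The assertion follows with $n(j)=n_i$ for $j\in J^i$. $\square$

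**Lemma 3.2.** *Let $q$ belong to the linear span of the range of $Q_0$, and suppose that $\|\Pi_j^{\rm test}q\|=o(\varepsilon_j)$. Then there are $\delta>0$ and $k_j\in\{-1\}\cup\mathbb N$ such that:*

(i) *$\|\Pi_j^{>k_j}q\|=o(\varepsilon_j)$;*

(ii) *for all large $j$ with $k_j\ne-1$, some coordinate of $q$ in block $j$ at height $k_j$ has modulus at least $\delta\varepsilon_j$.*

*Proof.* Write $q=\sum_{l=1}^r\mu_lQ_0(x_l)$, and put
$$t_n=\lambda_n^{-m}\sum_l\mu_lx_l(n)^m,\qquad T_n(I)=\sum_l\mu_lx_l(n)x_l[I].$$

*Step 1.* We show that there are $c>0$ and $j_0$ such that
$$\max_{I\in\mathcal I_{j_0}}|T_n(I)|\ge c\,\lambda_n|t_n|^{1/m}\quad\text{for all labels }n.\tag{3.4}$$
For $i\in\mathbb N$, let $\zeta_i=(x_1(i),\dots,x_r(i))\in\mathbb R^r$. Let $E$ be the span of these vectors, and choose $j_0$ so that $\zeta_1,\dots,\zeta_{j_0}$ span $E$. Consider on $E$ the symmetric form and the seminorm
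$$\Phi(\zeta^1,\dots,\zeta^m)=\sum_l\mu_l\zeta^1(l)\cdots\zeta^m(l),\qquad|\zeta|_\Phi=\max_{I\in\mathcal I_{j_0}}|\Phi(\zeta,\zeta_{i_1},\dots,\zeta_{i_{m-1}})|.$$
If $|\zeta|_\Phi=0$, then $\Phi(\zeta,\cdot,\dots,\cdot)=0$ on $E$. So $\Phi$ descends to the finite-dimensional normed quotient of $E$, where it is bounded. Hence $c|\Phi(\zeta,\dots,\zeta)|^{1/m}\le|\zeta|_\Phi$ for some $c>0$ and all $\zeta\in E$. Taking $\zeta=\zeta_n$ gives (3.4).

Let $j\ge j_0$ and $\mathcal N_j=\{n\mid j\in J_n\}$. By (3.3),
$$\Pi_jq=\sum_{n\in\mathcal N_j}t_n\Pi_ju_n+\sum_{n\in\mathcal N_j}\sigma_{jn},$$
where $\sigma_{jn}$ is supported on the test coordinates $(j,h_n(j),n,I)$. By (3.4) and $\|y_n\|\le1$,
$$\|\sigma_{jn}\|\ge\rho_{jn}\big(c|t_n|^{1/m}-|t_n|\big).\tag{3.5}$$

*Step 2.* We choose $k_j$. Call $\sum_{n\in A}|t_n|$ the *weight* of a set $A\subset\mathcal N_j$. It is finite, because $\sum_n\lambda_n^m|t_n|<\infty$ and $\lambda_n^m\ge\varepsilon_j$ on $\mathcal N_j$. Define $\eta>0$ by $\eta^{1-1/m}=c/4$.

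If $\mathcal N_j$ has weight at most $\eta$, put $A_j=\mathcal N_j$ and $k_j=-1$.

Otherwise, let $k_j\ge1$ be the largest $k$ such that $\{n\in\mathcal N_j\mid h_n(j)\ge k\}$ has weight greater than $\eta$. Start with $\{n\in\mathcal N_j\mid h_n(j)>k_j\}$ and add the labels with $h_n(j)=k_j$ in increasing order, stopping just before the weight exceeds $\eta$. Let $A_j$ be the resulting set and $n_j$ the first rejected label.

In both cases $A_j$ has weight at most $\eta$, and every $n\in\mathcal N_j\setminus A_j$ satisfies $h_n(j)\le k_j$.

*Step 3.* We estimate the contribution of $A_j$. Put $\Theta_j=(\sum_{n\in A_j}|t_n|\rho_{jn}^m)^{1/m}$. Hölder's inequality and (3.5) give
$$\sum_{n\in A_j}|t_n|\rho_{jn}\le\frac c4\Theta_j,\qquad\Big\|\sum_{n\in A_j}\sigma_{jn}\Big\|\ge\frac{3c}4\Theta_j.\tag{3.6}$$
The vector $\sum_{n\in A_j}\sigma_{jn}$ is supported on test coordinates of height at least $k_j$. On its support, both $u_n$ and $\sigma_{jn}$ vanish for $n\in\mathcal N_j\setminus A_j$. Hence $\|\Pi_j^{\rm test}q\|\ge c\Theta_j/2$, so $\Theta_j=o(\varepsilon_j)$.

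The non-test coordinates of $\Pi_jq$ above height $k_j$ receive contributions only from labels in $A_j$. Thus (3.6) and the hypothesis on the test coordinates prove (i).

Since $\rho_{jn}\ge\varepsilon_j$, the weight of $A_j$ is at most $(\Theta_j/\varepsilon_j)^m=o(1)$. When $k_j\neq-1$, it follows that $|t_{n_j}|\ge\eta-o(1)$. Only $n_j$ and labels in $A_j$ contribute to the coordinate $(j,k_j,n_j,0)$ of $q$, which therefore equals $-t_{n_j}\varepsilon_j+o(\varepsilon_j)$. This proves (ii) with $\delta=\eta/2$. $\square$

**Lemma 3.3.** *Let $|\Gamma|\le\mathfrak c$, and let $\varphi_\gamma:\mathbb N\to\mathbb N$ be given for $\gamma\in\Gamma$. There are a well-ordering of $\Gamma$ and functions $g_\gamma:\mathbb N\to\mathbb N$ with $g_\gamma\ge\varphi_\gamma$ such that:*

(i) *if $\beta\ne\gamma$, then $g_\beta(j)\ne g_\gamma(j)$ for all large $j$;*

(ii) *if $\gamma_1,\dots,\gamma_r<\beta$, then $g_\beta(j)>\max_ig_{\gamma_i}(j)$ for infinitely many $j$.*

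*Proof.* Let $\mathfrak d$ be the least cardinality of a family of functions $\mathbb N_0\to\mathbb N$ that contains a pointwise majorant of every such function. By diagonalization, $\mathfrak d$ is uncountable. Let $(\psi_\alpha)_{\alpha<\mathfrak d}$ be such a family.

Recursively choose $\chi_\alpha\ge\psi_\alpha$ that exceeds the maximum of any finitely many earlier functions $\chi_{\alpha'}$ at infinitely many points. To see that this is possible, add arbitrary integer constants to all these finite maxima. This gives fewer than $\mathfrak d$ functions, so some function is majorized by none of them. Take its maximum with $\psi_\alpha$.

For each $\gamma$, choose $\alpha(\gamma)$ such that $\varphi_\gamma(j)\le\chi_{\alpha(\gamma)}(k)$ whenever $2^k\le j<2^{k+1}$. Well-order $\Gamma$ so that $\alpha(\cdot)$ is nondecreasing. Choose distinct numbers $\omega_\gamma\in[0,1)$, and put
$$g_\gamma(j)=2^k\chi_{\alpha(\gamma)}(k)+\big((j+\lfloor2^k\omega_\gamma\rfloor)\bmod2^k\big),\qquad2^k\le j<2^{k+1}.$$
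For distinct indices the residues differ once $k$ is large, which gives (i).

For (ii), there are arbitrarily large $k$ such that $\chi_{\alpha(\beta)}(k)>\chi_{\alpha(\gamma_i)}(k)$ for all $i$ with $\alpha(\gamma_i)<\alpha(\beta)$. For each sufficiently large such $k$, take the $j\in[2^k,2^{k+1})$ at which the residue of $\beta$ is $2^k-1$. Then $g_\beta(j)>g_{\gamma_i}(j)$ for every $i$, including those with $\alpha(\gamma_i)=\alpha(\beta)$. $\square$

*Proof of Proposition 3.2.* Write $W=\{a_\gamma\mid\gamma\in\Gamma\}$ with $|\Gamma|=\mathfrak c$. Choose $\varphi_\gamma(j)\ge1$ with $\|\Pi_j^{\ge\varphi_\gamma(j)}a_\gamma\|\le\varepsilon_j^2$. Take the well-ordering and the functions $g_\gamma$ from Lemma 3.3, and let
$$U=W_0+\operatorname{span}Q_0(\ell_m(\mathbb N)).$$

*The recursion.* We define vectors $r_\gamma$ of norm at most $1$. Given $r_\beta$ for $\beta<\gamma$, put
$$U_\gamma=U+\Big\{\sum_{\beta<\gamma}s_\beta r_\beta\ \Big|\ \sum_{\beta<\gamma}|s_\beta|<\infty\Big\}.$$
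If $a_\gamma\in U_\gamma+\mathbb Rv$, choose $\tau_\gamma$ with $a_\gamma-\tau_\gamma v\in U_\gamma$. Otherwise let $\tau_\gamma=0$. Choose $\theta_\gamma\in(0,1]$ so that $w_\gamma=\theta_\gamma(a_\gamma-\tau_\gamma v)$ has norm at most $4^{-m}$.

Since $v$ is supported at height $0$, Lemma 3.1 applies to $w_\gamma$ and $g_\gamma$. It yields $x_\gamma\in\ell_1(\mathbb N)$ and labels $n_\gamma(j)$ such that $r_\gamma:=w_\gamma-Q_0(x_\gamma)$ satisfies
$$\|\Pi_jr_\gamma-\varepsilon_je(j,g_\gamma(j),n_\gamma(j),0)\|\le2\varepsilon_j^2\quad\text{for all }j.\tag{3.7}$$
In particular $\|r_\gamma\|\le1$. We have $U_\gamma+\mathbb Rr_\gamma=U_\gamma+\mathbb Rw_\gamma$, and either $w_\gamma\in U_\gamma$ or $w_\gamma\notin U_\gamma+\mathbb Rv$. Therefore
$$v\notin U_\gamma\ \Longrightarrow\ v\notin U_\gamma+\mathbb Rr_\gamma.\tag{3.8}$$

Define
$$V=U+\Big\{\sum_\gamma s_\gamma r_\gamma\ \Big|\ s\in\ell_1(\Gamma)\Big\}.$$

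*Claim. If $v\in U+\sum_\gamma s_\gamma r_\gamma$ with $s\in\ell_1(\Gamma)$, then the support of $s$ is nonempty and has a largest element.*

By (3.7), some $q$ in the span of the range of $Q_0$ satisfies
$$\Pi_jq=\varepsilon_je(j,0,0,0)-\varepsilon_j\sum_\gamma s_\gamma e(j,g_\gamma(j),n_\gamma(j),0)+o(\varepsilon_j).\tag{3.9}$$
Hence Lemma 3.2 applies to $q$ and gives $\delta$ and $(k_j)$. The first term of (3.9) and Lemma 3.2(i) show that $k_j\ne-1$ for large $j$.

Choose a finite set $\Gamma_0\subset\operatorname{supp}s$ with $\sum_{\gamma\notin\Gamma_0}|s_\gamma|<\delta/2$. By Lemma 3.2(ii) and (3.9), for every large $j$ there is $\gamma\in\Gamma_0$ with $k_j=g_\gamma(j)$. In particular $\Gamma_0\neq\emptyset$.

Suppose that $s_\beta\ne0$ for some $\beta>\max\Gamma_0$. By Lemma 3.3(ii), $g_\beta(j)>k_j$ for infinitely many $j$. By Lemma 3.3(i), (3.9) and dominated convergence, the coordinate $(j,g_\beta(j),n_\beta(j),0)$ of $q$ equals $-s_\beta\varepsilon_j+o(\varepsilon_j)$. This contradicts Lemma 3.2(i) and proves the claim.

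*The subspace $V$ is a dense hyperplane.* Suppose $v\in V$. Among all its representations, choose one for which $\gamma=\max\operatorname{supp}s$ is least. By the claim, $v\notin U_\gamma$. But $v\in U_\gamma+\mathbb Rr_\gamma$, contrary to (3.8). Thus $v\notin V$. Since $w_\gamma\in V$ for all $\gamma$, we get $W=V\oplus\mathbb Rv$. Moreover $V\supset W_0$, so $V$ is dense.

*The polynomial.* On $\ell_m(\mathbb N)\times\ell_m(\Gamma)\cong\ell_m(\mathfrak c)$, define
$$Q(x,\xi)=Q_0(x)+\sum_\gamma\xi(\gamma)^mr_\gamma.$$
This is a continuous $m$-homogeneous polynomial with values in $V$. If $a_\gamma\in V$, then $\tau_\gamma v\in V$, so $\tau_\gamma=0$ and
$$a_\gamma=Q\big(\theta_\gamma^{-1/m}x_\gamma,\ \theta_\gamma^{-1/m}e_\gamma\big).$$
The argument lies in $\ell_1(\mathfrak c)$, which completes the proof. $\square$

### 3.3. The critical degree

**Proposition 3.3.** *Let $m\ge2$ be an integer and $1\le p\le m$. Suppose that $X$ admits a bounded linear map onto $\ell_p(\mathfrak c)$. Let $Y=Z=\mathbb R$, $C=D=\mathbb R_+$, $W=\ell_m$ and $G\equiv-1$. There are a continuous linear functional $F$ and a continuous polynomial $H:X\to W$ of degree $m$ such that:*

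(i) *$H(X)=W$, and $F=f\circ H$ for a discontinuous linear functional $f$ on $W$;*

(ii) *for every $x'\in X$, the equation $c^*F+w^*\circ H'(x')=0$ with $(c^*,w^*)\in\mathbb R\times W^*$ has only the zero solution;*

(iii) *(P) is admissible at $(0,0,-1)$ and satisfies (SCQ), but it has no multiplier there.*

*Proof.* These properties are preserved under composition with a bounded linear surjection. So we may take $X=\mathbb R\times\ell_p(\Sigma)\times\ell_p(\mathfrak c)$.

Use $Q$, $V$ and $v$ from Section 3.2, and let $L:\ell_p(\Sigma)\to W$ multiply block $j$ by $\varepsilon_j^2$. Since $p\le m$, the operator $L$ is bounded. Its range is dense and lies in $W_0\subset V$. Also $Q$ is continuous on $\ell_p(\mathfrak c)$ and maps it onto $V$. Put
$$F(t,u,\xi)=t,\qquad H(t,u,\xi)=tv+Lu+Q(\xi).$$

Let $f$ be the linear functional with kernel $V$ and $f(v)=1$. Then (i) holds.

In (ii), variation of $u$ gives $w^*\circ L=0$, so $w^*=0$. Variation of $t$ then gives $c^*=0$.

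By (i), $F$ vanishes on the feasible set, so $0$ is a strict minimal solution. The image
$$(F,G,H)(X)=\{(f(w),-1,w)\mid w\in W\}$$
is an affine subspace. Hence (P) is admissible, and (SCQ) holds with $\hat x=0$. A multiplier would have $d^*=0$, because $\bar z=-1$. Then (2.1) would give $c^*F+w^*\circ H'(0)=0$, which contradicts (ii). $\square$

These data are smooth, so they also satisfy the standing assumption of [12] that the contingent derivatives have full domain.

**Proposition 3.4.** *Let $X=\ell_p(\Gamma)$ with $1\le p<\infty$ and $|\Gamma|\ge\mathfrak c$, and let $m\in\mathbb N$. Consider the admissible problems on $X$ in which $W$ is separable and $H$ is a continuous polynomial of degree at most $m$. The following are equivalent:*

(i) *every such problem has a multiplier;*

(ii) *every such problem satisfying (SCQ) has a multiplier with $c^*\ne0$;*

(iii) *$m<\max\{2,p\}$.*

*On $X=c_0(\Gamma)$, statements (i) and (ii) hold for every $m$.*

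*Proof.* If $m=1$, apply Proposition 3.1(b). If $m<p$ or $X=c_0(\Gamma)$, apply Lemma 2.2 and Proposition 3.1(c). If $m\ge\max\{2,p\}$, Proposition 3.3 refutes both (i) and (ii). $\square$

**Example 3.1.** Take $p=m=2$. By Proposition 3.2, there are bounded self-adjoint operators $A_1,A_2,\dots$ on a real Hilbert space whose joint range $\{(\langle A_ix,x\rangle)_{i\ge1}\}$ is a dense hyperplane of $\ell_2$. By Proposition 3.3, the multiplier rule fails for a linear objective and countably many quadratic equations. Proposition 3.1 shows that no such problem exists with an affine $H$, with finitely many equations, or with a separable $X$.

**Example 3.2.** Rosenthal [10] proved that $\ell_2(\mathfrak c)$ is a quotient of $\ell_\infty$. Averaging over a sequence of disjoint intervals maps $L^\infty[0,1]$ onto $\ell_\infty$. Hence the rule also fails for a linear objective and a continuous quadratic constraint from $L^\infty[0,1]$ onto $L^2[0,1]\cong\ell_2$.

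## 4. DUALITY

The Mond-Weir dual $(D_{MW})$ and the Wolfe dual $(D_W)$ of [12] have as variables a point $x'$, values $y'\in F(x')$, $z'\in G(x')\cap(-D)$ and $w'=H(x')$, and a triple $(c^*,d^*,w^*)\in(C^+\setminus\{0\})\times D^+\times W^*$. Both require
$$\langle c^*,y\rangle+\langle d^*,z\rangle+\langle w^*,w\rangle\ge0\tag{4.1}$$
for all $u\in X$, $y\in DF_+(x',y')(u)$, $z\in DG_+(x',z')(u)$ and $w\in DH(x',w')(u)$.

Problem $(D_{MW})$ maximizes $F(x')$ under the further constraint $\langle d^*,z'\rangle+\langle w^*,w'\rangle\ge0$. Problem $(D_W)$ maximizes $F(x')+(\langle d^*,z'\rangle+\langle w^*,w'\rangle)\tilde c$ under $\langle c^*,\tilde c\rangle=1$. We take $\tilde c\in\operatorname{int}C$.

**Proposition 4.1.** *Under the assumptions of Proposition 3.1 and (SCQ), some multiplier with $\langle c^*,\tilde c\rangle=1$ satisfies*
$$\inf\{\langle c^*,y\rangle+\langle d^*,z\rangle+\langle w^*,H(x)\rangle\mid x\in X,\ y\in F(x),\ z\in G(x)\}=\langle c^*,\bar y\rangle.$$
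*If, in addition, $F,G,H$ are single-valued and Fréchet differentiable at $\bar x$, then both $(D_{MW})$ and $(D_W)$ have a feasible point with value $F(\bar x)$.*

*Proof.* Normalize the multiplier of Proposition 3.1. The first assertion is (3.1), which holds with equality at $(\bar x,\bar y,\bar z)$.

In the differentiable case, the Lagrangian has zero derivative at its minimizer $\bar x$. Moreover $DF_+(\bar x,\bar y)(u)=F'(\bar x)u+C$ and $DG_+(\bar x,\bar z)(u)=G'(\bar x)u+D$. So (4.1) holds at $x'=\bar x$. The remaining conditions follow from $\langle d^*,\bar z\rangle=0$ and $H(\bar x)=0$. $\square$

At the critical degree these conclusions can fail for all right-hand sides simultaneously.

**Proposition 4.2.** *Take the data of Proposition 3.3. For $b\in W$, let $(P_b)$ be the problem with $H$ replaced by $H-b$. Then, for every $b$:*

(i) *$(P_b)$ has a solution, and its optimal value is $f(b)$;*

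(ii) *the Mond-Weir and Wolfe duals of $(P_b)$ have no feasible points;*

(iii) *for every $\Psi:W\to\mathbb R$ that is bounded above on some ball,*
$$\inf_{x\in X}\{F(x)+\Psi(H(x)-b)\}=-\infty.$$

*Proof.* Statement (i) follows from $H(X)=W$ and $F=f\circ H$.

For (ii), condition (4.1) implies $c^*F+w^*\circ H'(x')=0$ with $c^*\ne0$. This is excluded by Proposition 3.3(ii).

The infimum in (iii) equals $f(b)+\inf_{w\in W}\{f(w)+\Psi(w)\}$. It is $-\infty$ because a discontinuous linear functional is unbounded below on every ball. $\square$

**Remark 4.1.** Statement (iii) covers the Lagrangian, the augmented Lagrangian and every continuous penalty for the equality constraint. The strong duality results [12, Propositions 4.2 and 4.4] assume that $H$ has a convex graph, so these examples do not contradict them.
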